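\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf Short Proofs of the Bias and Variance Formulas for Partitioned Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Bhattacharya and Hart (2016), which evaluates the bias constant used to choose the number of groups in partitioned cross-validation. The constant comes from the covariance of the first two derivatives of the cross-validation criterion. We find this covariance by differentiating an exact formula for the variance of the first derivative, so the second is never expanded. The proof needs two derivatives of the density instead of three. We also replace the covariance calculation in their second theorem, on averaging over random partitions, by one identity that holds for every symmetric statistic. A separate appendix proves the linearization that their calculation takes for granted, using an extra condition on the kernel when the number of partitions grows.
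\end{abstract}

\section{Introduction}

A data set too large for one computation is often split into groups, which are analyzed separately before the answers are combined. For the bandwidth of a kernel density estimate, splitting can improve accuracy as well as speed. The ordinary cross-validation (CV) bandwidth has relative error of order $n^{-1/10}$ (Hall and Marron, 1987). Marron (1987) proposed partitioned cross-validation (PCV) to reduce this error, and Hall and Robinson (2009) used bagging for the same purpose.

Bhattacharya and Hart (2016), henceforth BH, base their analysis of PCV on two theorems. The first and main one gives the bias constant from which they derive the optimal number of groups. Its proof introduces two auxiliary kernels and four convolutions, expands the derivatives $CV'$ and $CV''$ of the criterion into four and seven terms, and regroups each as a U-statistic with vanishing kernel moments plus a remainder. The second theorem gives the variance reduction from repeated partitioning, and is derived by conditioning on the overlap of two groups. Barreiro-Ures et al.\ (2021) quote both calculations in their study of bagged bandwidths. We know of no other proof of either.

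In this article we prove the first theorem from the relation
$$
2\Cov\{CV'(h),CV''(h)\}=\frac{d}{dh}\Var\{CV'(h)\}.
$$
The variance has a one-line exact formula, whose leading term is a multiple of $h^{-3}$. Differentiating it gives the theorem, with a simpler expression for the constant. For the second theorem, we observe that an interaction among several observations contributes to a PCV bandwidth exactly when those observations share a group. The variance ratio then follows from the second moment of a binomial variable. Both arguments are in Appendix A. Appendix B is more technical and has no counterpart in BH, who pass from CV bandwidths to their linear approximations without bounding the error. The proof of the first theorem does not use it.

The tools are classical. The U-statistic form of the criterion appears in Scott and Terrell (1987), and the variance formula and orthogonal decomposition are those of Hoeffding (1948) and Efron and Stein (1981). Friedman and Hall (2007) and Buja and Stuetzle (2006) explain bagging through its effect on terms of higher order. Our identity for repeated partitions is close to the variance formulas of Blom (1976) for incomplete U-statistics and Vogel et al.\ (2019) for repartitioned U-statistics. Du et al.\ (2026) count interactions in a similar way for repeated $K$-fold cross-validation.

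\section{Methodology}
\subsection{The bias constant}

Let $X_1,\ldots,X_n$ be independent with density $f$, and write $R(g)=\int g^2$. The kernel $K$ is a density, symmetric about 0 and with variance $\sigma_K^2$, that satisfies the conditions of BH:
\begin{itemize}
\item[(K1)] $K$ is twice differentiable at every point.
\item[(K2)] For some $a_1,a_2>0$, $K(u)$ and $K'(u)$ are $o\{\exp(-a_1u^{a_2})\}$ as $u\to\infty$.
\end{itemize}
The estimate $\hat f_h(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}$ has mean integrated squared error
\begin{equation}\label{mise}
M(h)=E\,R(\hat f_h-f)=\frac{R(K)}{nh}+\beta(h)+O(n^{-1}),
\end{equation}
uniformly in $h$. The integrated squared bias $\beta$ is continuous and positive, tends to $R(f)$ as $h\to\infty$, and is asymptotic to $\sigma_K^4R(f'')h^4/4$ as $h\to0$. Hence the minimizer $h_{n,0}$ of $M$ obeys the familiar formula (Silverman, 1986)
\begin{equation}\label{opt}
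nh_{n,0}^5\to\frac{R(K)}{\sigma_K^4R(f'')}.
\end{equation}
Here and throughout, $R(f'')$ is finite, as it is in BH. If $\hat f_h^{\,i}$ denotes the estimate computed without $X_i$, then
$$
CV(h)=R(\hat f_h)-\frac2n\sum_{i=1}^n\hat f_h^{\,i}(X_i)
$$
has mean $M(h)-R(f)$. Finally, put
$$
V(u)=\frac12\,\frac{d}{du}\big[u\{K*K(u)-2K(u)\}\big].
$$
We have $R(V)>0$, because $K*K$ and $2K$ have different integrals.

\medskip\noindent
{\bf Theorem 1.} {\it Let $K$ satisfy (K1) and (K2), and let $f'$ and $f''$ be bounded and continuous. Then, as $n\to\infty$,
$$
\frac{E[CV'(h_{n,0})CV''(h_{n,0})]}{M''(h_{n,0})^2}=-Bn^{-2/5}+o(n^{-2/5}),
$$
where}
$$
B=\frac{12}{25}\cdot\frac{R(V)R(f)}{R(K)^{8/5}\{\sigma_K^4R(f'')\}^{2/5}}>0.
$$

Like the original, this statement presupposes that the terms making up $CV''(h_{n,0})$ have an expectation. We use nothing else about $K''$.

BH write the constant in terms of $\int VW$, where $-2h^{-2}V(\cdot/h)$ and $2h^{-3}W(\cdot/h)$ are the leading kernels of $CV'$ and $CV''$. The second kernel is the $h$-derivative of the first, so $W=2V+uV'$ and $\int VW=\frac32R(V)$. Theorem 1 is therefore exactly their formula (28). The wording of their theorem calls the limit positive, which is a slip of sign: formula (28) is negative, and the positive constant they go on to use is $B$. They take $-Bn^{-2/5}$ as an approximation to the bias of the CV bandwidth. That further step is not part of the theorem.

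\subsection{Averaging over partitions}

Let $n=mp$, and split the sample uniformly at random into $p$ groups of size $m$. The bandwidth $\hat h_{PCV}$ is $p^{-1/5}$ times the mean of the CV bandwidths of the groups. Let $\bar h_N$ be the mean of $\hat h_{PCV}$ over $N$ independent partitions.

Write $\hat b$ for the CV bandwidth of one group, and $b_0=h_{m,0}$. The linear approximation to $\hat b$ is
$$
\tilde b=b_0-CV'(b_0)/M''(b_0),
$$
with $CV$ and $M$ computed at sample size $m$.

A convention is needed for $\Var(\hat b)$ to exist. A minimizer of $CV$ over $(0,\infty)$ is at least a multiple, depending on $m$, of the smallest gap in the data, and this gap has infinite variance if $f$ has tails like $1/(|x|\log^2|x|)$. We take $\hat b$ to be a symmetric statistic that minimizes $CV$ over an interval containing $[b_0/2,2b_0]$ whenever the minimum is attained, and we require
\begin{equation}\label{conv}
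E\,\hat b^4=O(m^A)\quad\mbox{for some }A.
\end{equation}
This holds for the search interval $(0,m]$, for example. It also holds for $(0,\infty)$ if $K$ is largest at 0 and $EX_1^4<\infty$. In that case $h^2CV'(h)$ is near $2K(0)-R(K)>0$ once $h$ exceeds a fixed multiple of the range of the data.

\medskip\noindent
{\bf Theorem 2.} {\it Let $K$ satisfy (K1) and (K2), let $f$ have four bounded continuous derivatives, and let $p\to\infty$ with $p=o(n^{4/9})$. Then, for every fixed $N$,
$$
r_N=\frac{\Var(\bar h_N)}{\Var(\hat h_{PCV})}\left[\frac1N+\frac{N-1}{Np}\right]^{-1}\to1.
$$
If each $\hat b$ is replaced by $\tilde b$, the convergence is uniform in $N\ge1$. It is also uniform for $\hat b$ itself provided that
\begin{itemize}
\item[{\rm(K3)}] $u^2K''(u)$ is bounded and square integrable.
\end{itemize}}

The calculation in BH concerns $\tilde b$. Condition (K3), which the Gaussian kernel satisfies, is not among their hypotheses.

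The theorem comes from an exact identity. Let $w_k$ be the share of the variance of a group's bandwidth carried by the terms of order $k$ in its Hoeffding decomposition. Let $\pi_k=\prod_{j=1}^{k-1}(m-j)/(n-j)$ be the probability that $k$ given observations fall in one group. Then
\begin{equation}\label{exact}
\frac{\Var(\bar h_N)}{\Var(\hat h_{PCV})}=\frac1N+\frac{N-1}{N}\sum_{k=1}^mw_k\pi_k.
\end{equation}
Nearly all the variance of a CV bandwidth is of order two, and $\pi_2\sim1/p$.

\section{Numerical check}

For the Gaussian kernel BH report $R(V)=0.0954$. This gives $\int VW=0.143$ and, for standard normal $f$, $B=0.182$. Both agree with the values computed by Barreiro-Ures et al.\ (2021).

For $n=5\times10^4$, $p=33$ and $N=5$, Theorem 2 suggests a variance ratio of $0.22$. The simulations in Table 5 of BH give $0.24$, $0.23$ and $0.33$ for three densities. Since $\sum_kw_k\pi_k\le w_1+1/p$, identity (\ref{exact}) locates the source of the last discrepancy. Up to Monte Carlo error, at least $13\%$ of the variance is still of order one for that density.

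\section{Concluding remarks}

The bias constant of PCV is determined by the variance of $CV'$ and its dependence on $h$. The gain from repeated partitioning is determined by the chance that two observations share a group. Identity (\ref{exact}) uses nothing about density estimation, so it applies to any divide-and-conquer average of symmetric statistics over equal groups. We have not determined whether (K3) can be removed from the last assertion of Theorem 2.

\section{Appendix A}

{\bf Proof of Theorem 1.} Put $G=(1-n^{-1})K*K-2K$ and $V_n=(uG)'/2$, so that $V_n\to V$. By (K2), $G$ and $V_n$ decrease faster than any power of $|u|$, uniformly in $n$. The function $G$ is even, with $\int u^2G=-2\sigma_K^2/n$ and $\int u^4G\to6\sigma_K^4$. Multiplying out $R(\hat f_h)$ gives
\begin{equation}\label{cv}
CV(h)=\frac{R(K)}{nh}+\binom n2^{-1}\sum_{i<j}\frac1h\,G\Big(\frac{X_i-X_j}h\Big).
\end{equation}
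Up to a constant, $CV'(h)$ is thus the U-statistic with kernel $-2h^{-2}V_n\{(x-y)/h\}$. The mean of this kernel over $y$ is $a(h,x)=\partial_h\int G(u)f(x+hu)\,du$, which satisfies
\begin{equation}\label{a}
a(0,x)=0,\qquad \partial_ha(h,x)=\int u^2G(u)f''(x+hu)\,du.
\end{equation}
Let $\rho$ be the density of $X_1-X_2$. Its Fourier transform is the squared modulus of that of $f$, so $\rho$ has four bounded continuous derivatives, with $\rho(0)=R(f)$ and $\rho^{(4)}(0)=R(f'')$. Hoeffding's variance formula reads
\begin{equation}\label{var}
\binom n2\Var\{CV'(h)\}=\frac4{h^3}\int V_n(u)^2\rho(hu)\,du-\{Ea(h,X_1)\}^2+2(n-2)\Var\{a(h,X_1)\}.
\end{equation}

Differentiate (\ref{var}) at $h=h_{n,0}$, where $E\,CV'(h)=M'(h)=0$. The left side gives $n(n-1)E[CV'(h)CV''(h)]$, an interchange that we justify below. The first term on the right gives $-12h^{-4}\{R(V)R(f)+o(1)\}$. By (\ref{a}), $a=O(h)$ uniformly in $x$, while $\partial_ha$ is bounded and tends to 0 for each $x$. The other two terms therefore give $O(nh\,E|\partial_ha|)=o(nh)=o(h^{-4})$. Hence
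\begin{equation}\label{num}
E[CV'(h_{n,0})CV''(h_{n,0})]\sim-\frac{12R(V)R(f)}{n^2h_{n,0}^4}.
\end{equation}
Next take expectations in (\ref{cv}), differentiate twice, and expand $\rho''$ about 0. As $h\to0$ and $n\to\infty$,
\begin{align}
M''(h)&=\frac{2R(K)}{nh^3}+\int u^2G(u)\rho''(hu)\,du\notag\\
&=\frac{2R(K)}{nh^3}+3\sigma_K^4R(f'')h^2+o(h^2)+O(n^{-1}).\label{den}
\end{align}
By (\ref{opt}), $M''(h_{n,0})\sim5R(K)/(nh_{n,0}^3)$. Dividing (\ref{num}) by the square of this leaves
$$
-\frac{12R(V)R(f)}{25R(K)^2}\,h_{n,0}^2\sim-Bn^{-2/5}.
$$

It remains to justify the interchange. If $u^2K''$ is bounded, dominated convergence suffices. In general, since Hoeffding's formula is bilinear, we need only differentiate $\int g(y/h)\phi(y)\,dy$ under the integral sign for $(g,\phi)=(V_n^2,\rho)$ and $(V_n,f(x+\cdot))$. The differentiated integrands are integrable, the second for $f$-almost every $x$, because the terms of $CV''$ are. On substituting $y=hu$, the derivative of the integral minus the integral of the derivative becomes $\int\{ug(u)\phi(hu)\}'\,du$. This is 0, since an everywhere differentiable function with integrable derivative is the indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). \hfill$\Box$

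\bigskip\noindent
{\bf Proof of Theorem 2.} Let $T$ be any square integrable symmetric statistic of $m$ observations. Its Hoeffding decomposition is $T-ET=\sum_{S\ne\emptyset}T_S$, where the terms are uncorrelated, have mean 0, and are obtained by applying one symmetric function of $|S|$ arguments to $(X_i)_{i\in S}$. This defines $T_S$ for every $S\subset\{1,\ldots,n\}$ with $1\le|S|\le m$. If $T$ is the bandwidth computed in each group, then
$$
\bar h_N-E\bar h_N=p^{-6/5}\sum_S\theta_ST_S,
$$
where $\theta_S$ is the fraction of the $N$ partitions that keep $S$ within one group. For $|S|=k$, $N\theta_S$ is binomial$(N,\pi_k)$ and independent of the data, so
$$
E\theta_S^2=\pi_k\Big(\frac1N+\frac{N-1}N\,\pi_k\Big).
$$
When $N=1$, the sets of size $k$ supply the share $w_k$ of the variance. Passing to general $N$ multiplies their contribution by the factor in parentheses, which proves (\ref{exact}).

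Now $\pi_1=1$, $p\pi_2\ge1-1/m$, and $p\pi_k\le1$ for $k\ge2$. The bracket in the definition of $r_N$ is at least $1/\min(N,p)$. Hence
\begin{equation}\label{bound}
|r_N-1|\le\min(N,p)\,w_1+(1-w_2)+1/m.
\end{equation}

Take $T=\tilde b$, for which $w_1+w_2=1$. With four derivatives of $f$, Taylor expansion in (\ref{a}) at sample size $m$ gives
\begin{equation}\label{a4}
\sup_x|\partial_ha(h,x)|=O(h^2+m^{-1}).
\end{equation}
Thus $a(b_0,\cdot)=O(b_0^3)$, and (\ref{var}) shows that $\Var\{CV'(b_0)\}\asymp m^{-2}b_0^{-3}$. Consequently $\Var(\tilde b)\asymp m^{-3/5}$ and
$$
w_1=\frac{4\Var\{a(b_0,X_1)\}}{m\Var\{CV'(b_0)\}}=O(mb_0^9)=O(m^{-4/5}).
$$
The condition $p=o(n^{4/9})$ is the same as $p=o(m^{4/5})$, so (\ref{bound}) proves the assertion about $\tilde b$.

The passage to $\hat b$ uses the following lemma, proved in Appendix B.

\begin{lemma}\label{lin}
Under the conditions of Theorem 2, (a) $E(\hat b-\tilde b)^2=o(m^{-3/5})$, and (b) if (K3) holds, the part of $\hat b$ of order one has variance $O(m^{-7/5})$.
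\end{lemma}

By (a), $\Var(\hat b)\sim\Var(\tilde b)$ and $w_2\to1$ for $\hat b$, which settles the case of fixed $N$. By (b), $w_1=O(m^{-4/5})$ for $\hat b$, which gives uniformity in $N$. \hfill$\Box$

\section{Appendix B}

{\bf Proof of Lemma \ref{lin}.} The sample size is $m$, assumed large. Put $\eps=m^{-1/10}$, so that $b_0\asymp\eps^2$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $c,C$ for positive constants that may depend on $K$, $f$ and $k$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(m^{-k})$ for every $k$.

We use two published inequalities, valid for $k\ge2$. Rosenthal's inequality for i.i.d.\ centered variables is $E|\sum_{i\le m}\xi_i|^k\le C\{(mE\xi_1^2)^{k/2}+mE|\xi_1|^k\}$. For i.i.d.\ variables in any space and a symmetric kernel $q$ with $Eq(x,X_1)\equiv0$,
\begin{equation}\label{glz}
E\Big|\sum_{i<j\le m}q(X_i,X_j)\Big|^k\le C\Big[m^k\sup_x\{Eq(x,X_1)^2\}^{k/2}+m^2E|q(X_1,X_2)|^k\Big];
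\end{equation}
see Gin\'e et al.\ (2000, Proposition 2.4 and Section 2.5).

Decompose (\ref{cv}) as
$$
CV(h)=M(h)-R(f)+\Lambda_0+\Lambda(h)+Q(h).
$$
Here $Q$ is the part of order two, $\Lambda_0=2m^{-1}(\int G)\sum_i\{f(X_i)-R(f)\}$, $\Lambda(0)=0$, and $\Lambda'(h)=2m^{-1}\sum_i\{a(h,X_i)-Ea(h,X_1)\}$. Let $j$ be 0 or 1, or also 2 under (K3). The kernel of $h^jQ^{(j)}(h)$ is obtained by centering $h^{-1}g\{(x-y)/h\}$ in both variables, where $g$ is bounded and square integrable uniformly in $m$. Since $f$ is bounded, (\ref{a4}) and the two inequalities give
\begin{equation}\label{mom}
\|h^j\Lambda^{(j)}(h)\|_k\le\frac{C(h^4+h^2/m)}{m^{1/2}},\qquad
E|mh^{j+1/2}Q^{(j)}(h)|^k\le C\{1+(m^2h)^{1-k/2}\}.
\end{equation}

\medskip\noindent
{\it Step 1: location of $\hat b$.} We compare the random error with the risk, in the manner of Stone (1984). Fix $H$ so large that $CV(h)\ge-2h^{-1}\sup K\ge-R(f)/4$ for $h\ge H$. W.o.p.\ $CV(b_0)\le-R(f)/2$, so such $h$ are excluded.

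On $(0,H]$ put $\omega(h)=(mh)^{-1}+h^4$ and $Y=(\Lambda+Q)/\omega$. The fundamental theorem of calculus, on unit intervals of $\log h$, gives $\sup|Y|^k\le C\int_0^H(|Y|^k+|hY'|^k)\,dh/h$. For $k\ge3$, therefore, (\ref{mom}) yields
$$
E\sup|Y|^k\le C\int_0^H\Big\{\frac{\min(1,mh)^k}{m^{k/2}}+\min\Big(h^{1/2},\frac1{mh^{9/2}}\Big)^k+m^{2-k}h\Big\}\frac{dh}h\le C\eps^k.
$$
Thus $\sup|Y|\le\eps^{1/2}$ w.o.p. By (\ref{mise}) and (\ref{opt}), $M(h)-M(b_0)\ge c\{\omega(h)+\omega(b_0)\}$ for all $h\le H$ outside $(b_0/2,2b_0)$. So w.o.p.\ $\hat b$ lies in this interval and minimizes $CV$ there.

Define $\hat s=\hat b/b_0-1$ on that event and $\hat s=0$ otherwise. By (\ref{conv}) and the Cauchy--Schwarz inequality, $\|\hat b-b_0(1+\hat s)\|_2=O(m^{-k})$ for every $k$. We may therefore work with $\hat s$.

\medskip\noindent
{\it Step 2: proof of (a).} This is the usual argument for M-estimators (van der Vaart and Wellner, 1996, Section 3.2). For $s\in J=[-1/2,1]$ write
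$$
\Gamma(s)=\frac{CV'\{b_0(1+s)\}}{b_0M''(b_0)}=\mu(s)+\ell(s)+\eps Z(s),
$$
the three terms coming from $M$, $\Lambda$ and $Q$. We have $\mu(0)=0$, and by (\ref{den}) $\mu'(s)$ converges uniformly to $\{2(1+s)^{-3}+3(1+s)^2\}/5\ge1$. In particular $\mu'\ge1/2$. By (\ref{mom}), $\|\ell(s)\|_k\le C\eps^5$ and $\|Z(s)\|_k\le C$. Explicitly, $Z(s)=m^{-1}\sum_{i<j}q_s(X_i,X_j)$, where $q_s$ is the centered version of
\begin{equation}\label{q}
\frac{c_m}{b_0^{1/2}(1+s)^2}\,V_m\Big(\frac{x-y}{b_0(1+s)}\Big)
\end{equation}
and $c_m$ has a nonzero limit. Dilation is continuous in $L^2$, so $\|Z(s)-Z(0)\|_2\to0$ as $s\to0$, uniformly in $m$.

Since $\int_0^{\hat s}\Gamma\le0$, the event $r\le|\hat s|\le2r$ forces $\int_{J\cap[-2r,2r]}|\ell+\eps Z|\ge r^2/4$. It therefore has probability at most $C(\eps/r)^4$. Summing over dyadic $r$ shows that $\hat s/\eps$ is bounded in $L^3$. So is $\tilde s/\eps$, where $\tilde s=\tilde b/b_0-1=-\Gamma(0)$. For fixed $L$,
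$$
\sup_{|s|\le L\eps}\Big|\int_0^s\Gamma-\frac{(s-\tilde s)^2-\tilde s^2}2\Big|\le\int_{-L\eps}^{L\eps}|\Gamma(s)-\Gamma(0)-s|\,ds=o_p(\eps^2).
$$
Comparing $s=\hat s$ with $s=\tilde s$, and then letting $L$ grow, gives $\hat s-\tilde s=o_p(\eps)$. The $L^3$ bounds turn this into $\|\hat s-\tilde s\|_2=o(\eps)$, which is (a).

\medskip\noindent
{\it Step 3: a characteristic function bound.} Let $\Pi$ be the orthogonal projection onto the terms of order one. We show that, uniformly in $s\in J$,
\begin{equation}\label{cf}
\|\Pi e^{\ii tZ(s)}\|_2\le
\begin{cases}
C\eps^5t^2,&0\le t\le\eps^{-1/4},\\
C\eps^5,&\eps^{-1/4}\le t\le\eps^{-4}.
\end{cases}
\end{equation}
Drop $s$ from the notation and put $\psi(x)=E(e^{\ii tZ}\mid X_1=x)$. For any constant $z$, the left side is at most $m^{1/2}$ times the $L^2(f)$ norm of $\psi-z$. By (\ref{q}),
$$
|q|\le C/\eps,\quad Eq(x,X_1)^2\le C,\quad E|q(x,X_1)|\le C\eps,\quad Eq(X_1,X_2)^2\ge c.
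$$
By Schur's test, the operator $\mathcal Qg(x)=E\{q(x,X_1)g(X_1)\}$ has norm at most $C\eps$ on $L^2(f)$. It annihilates constants.

For the first range, let $\Delta=m^{-1}\sum_{j\ge2}q(X_1,X_j)$ and $Z_0=Z-\Delta$. Put $\psi_0(x)=E(e^{\ii tZ_0}\mid X_2=x)$ and $z=Ee^{\ii tZ_0}$. Both $E(\Delta^2\mid X_1)$ and $E(\Delta^2\mid X_2)$ are at most $C/m$. Condition the expansion $e^{\ii tZ}=e^{\ii tZ_0}(1+\ii t\Delta)+O(t^2\Delta^2)$ on $X_2$ and, separately, on $X_1$. This gives
$$
\psi=\psi_0+O(t^2/m),\qquad \psi-z=\ii t(1-m^{-1})\mathcal Q(\psi_0-z)+O(t^2/m).
$$
As $t\mathcal Q$ has norm at most $1/2$, the norm of $\psi-z$ is $O(t^2/m)$, as required.

For the second range we use the symmetrization of G\"otze (1979). Split $\{2,\ldots,m\}$ into sets $I_1,I_2$ of size at least $m/3$, and let $X_j'$ be independent copies of the $X_j$. Put $g_j=q(\cdot,X_j)-q(\cdot,X_j')$ and $\xi=m^{-1}\sum_{j\in I_2}g_j$. Condition on the variables in $I_1$, apply the Cauchy--Schwarz inequality, and write the squared modulus using the copies. Integrating over the variables in $I_1$ then yields
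$$
|\psi(x)|^2\le E\Big|\int e^{\ii t\xi}f\Big|^{|I_1|}.
$$
We have $\int\xi f=0$. Rosenthal's inequality bounds every moment of $m^{1/2}\xi(y)$ uniformly in $y$, so $\int|\xi|^3f\le m^{-3/2+1/20}$ w.o.p. Also
$$
m\int\xi^2f=\frac1m\sum_{j,l\in I_2}\int g_jg_lf.
$$
The diagonal terms are bounded and i.i.d., with mean at least $2c$. By (\ref{glz}) and the bound on $\mathcal Q$, the contribution of the other terms has $k$th absolute moment at most $C(\eps^k+m^{2-k})$. Hence $c\le m\int\xi^2f\le C$ w.o.p. On these events, for $t\le m^{2/5}$, Taylor's formula gives $|\int e^{\ii t\xi}f|\le1-ct^2/m$. For $t\ge m^{1/40}$ it follows that $|\psi(x)|^2\le e^{-ct^2/3}+O(m^{-2})=O(m^{-2})$. Taking $z=0$ completes (\ref{cf}).

\medskip\noindent
{\it Step 4: proof of (b).} As for a monotone estimating equation (Huber, 1964), we recover the root of $\Gamma$ from the signs of its values. Let $F$ be the distribution function with density proportional to $\{\sin(x/4)/x\}^4$. It is symmetric, $F(-x)\le Cx^{-2}$ for $x>0$, and its characteristic function $\chi$ vanishes outside $[-1,1]$. With $\eta=\eps^5$, put
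$$
U(s)=F\Big(\frac{\mu(s)+\eps Z(s)}\eta\Big).
$$

Under (K3), (\ref{mom}) gives $\|Z'(s)\|_k\le C$ and $\|\sup_J|\ell|\|_2\le C\eta$. By H\"older's inequality, w.o.p.\ every $s\in J$ with $|s-\hat s|\ge\eta$ satisfies
$$
\eps|Z(s)-Z(\hat s)|\le\eps^{1/2}|s-\hat s|\Big(\int_J|Z'|^{10}\Big)^{1/10}\le\frac{|s-\hat s|}4.
$$
Also $\Gamma(\hat s)=0$ w.o.p., and $\mu'\ge1/2$. Whenever $|s-\hat s|\ge\eta+8\sup_J|\ell|$, then, $\mu(s)+\eps Z(s)$ has the sign of $s-\hat s$ and modulus at least $|s-\hat s|/8$. For such $s$, $U(s)$ is within $F\{-|s-\hat s|/(8\eta)\}$ of the indicator of $s>\hat s$. Integrating over $J$, we obtain
\begin{equation}\label{level}
\Big\|1-\hat s-\int_JU(s)\,ds\Big\|_2\le C\eta.
\end{equation}

If $|s|>\eps^{1/2}$, then $|\mu(s)|\ge\eps^{1/2}/2$, while $\eps|Z(s)|\le\eps^{1/2}/4$ w.o.p. So $U(s)$ is within $C\eps^9$ of a constant in $L^2$, and $\|\Pi U(s)\|_2\le C\eps^9$. For the remaining $s$, the inversion formula $F(x)=\frac12+\frac1\pi\int_0^1\chi(\tau)\sin(\tau x)\,d\tau/\tau$ and (\ref{cf}) give
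$$
\|\Pi U(s)\|_2\le\int_0^{\eps^{-4}}\|\Pi e^{\ii tZ(s)}\|_2\,\frac{dt}t\le C\eps^{9/2}.
$$
These $s$ form an interval of length $2\eps^{1/2}$. By (\ref{level}), $\|\Pi\hat s\|_2\le C\eps^5$, and so $\|\Pi\hat b\|_2^2=O(b_0^2\eps^{10})=O(m^{-7/5})$. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barreiro-Ures, D., R. Cao, M. Francisco-Fern\'andez, and J. D. Hart (2021). Bagging cross-validated bandwidths with application to big data. {\it Biometrika} 108, 981--988.

Bhattacharya, A. and J. D. Hart (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.

Blom, G. (1976). Some properties of incomplete U-statistics. {\it Biometrika} 63, 573--580.

Buja, A. and W. Stuetzle (2006). Observations on bagging. {\it Statist. Sinica} 16, 323--351.

Du, H., Z. Liu, X. Li, and B. Guo (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

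Efron, B. and C. Stein (1981). The jackknife estimate of variance. {\it Ann. Statist.} 9, 586--596.

Friedman, J. H. and P. Hall (2007). On bagging and nonlinear estimation. {\it J. Statist. Plann. Inference} 137, 669--683.

Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. {\it Z. Wahrsch. Verw. Gebiete} 50, 333--355.

Hall, P. and J. S. Marron (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. {\it Probab. Theory Related Fields} 74, 567--581.

Hall, P. and A. P. Robinson (2009). Reducing variability of crossvalidation for smoothing-parameter choice. {\it Biometrika} 96, 175--186.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19, 293--325.

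Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35, 73--101.

Marron, J. S. (1987). Partitioned cross-validation. {\it Econometric Rev.} 6, 271--283.

Rudin, W. (1987). {\it Real and Complex Analysis} (3rd ed.). McGraw-Hill.

Scott, D. W. and G. R. Terrell (1987). Biased and unbiased cross-validation in density estimation. {\it J. Amer. Statist. Assoc.} 82, 1131--1146.

Silverman, B. W. (1986). {\it Density Estimation for Statistics and Data Analysis}. Chapman and Hall.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. {\it Ann. Statist.} 12, 1285--1297.

van der Vaart, A. W. and J. A. Wellner (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Vogel, R., A. Bellet, S. Cl\'emen\c{c}on, O. Jelassi, and G. Papa (2019). Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

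\endgroup
\end{document}
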